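# Lower Bounds That Build Schedules: An Approximate Min–Max Theorem for Peak Memory on Series–Parallel Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory scheduler is more useful when it comes with a lower bound, and the forward and reverse trap bounds $\mathcal F$ and $\mathcal R$ of Fomin, Koryabkin and Sheludko are often exact. A trap proves that memory is necessary. We ask what the *absence* of traps proves. When the dependency order is series–parallel, we show that it proves memory sufficient:
$$\max(\mathcal F,\mathcal R)\le \mathrm{OPT}\le 2\mathcal F+\mathcal R .$$
This holds for arbitrary sizes, degrees and sharing of tensors. The proof builds the schedule with $O(n)$ further maximum flows, which gives a 3-approximation on a strongly NP-hard class of unbounded treewidth. If every tensor has a last consumer, the bound improves to $\mathcal F+\mathcal R$, and on weighted in-forests $\mathcal R$ is exact. The worst ratio $\mathrm{OPT}/\max(\mathcal F,\mathcal R)$ is exactly 2 with last consumers, lies between 2.76 and 3 on all series–parallel orders, and is $\Theta(n)$ on general DAGs.

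## 1 Introduction

The order in which a network's operators run determines how much activation memory it needs. Finding the best order is NP-hard, so a deployment pipeline needs a cheap way to judge the order it has. Fomin et al. (2026) introduced two polynomial-time lower bounds for this purpose. A forward trap is a set of operations that no order can leave cheaply, and a reverse trap is a set that no order can complete cheaply. Together they certify optimality on 94% of the compiled graphs in that study.

The search for a trap ends by producing something that is then thrown away: an order of the operations and, for each operation, a cheap state from which it could run. These states need not be compatible with one another, so they do not form a schedule. We ask whether a real schedule can be assembled from them. One search is never enough in the worst case, even for nested fork–join blocks. The two searches together are enough.

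**Two lower bounds add up to an upper bound.** If the dependency order is series–parallel, the two searches can be merged into an order of peak at most $2\mathcal F+\mathcal R$ (Section 3). Only the order is restricted. Skip connections along existing paths are free, and a tensor may be read by any set of its producer's descendants. To our knowledge this is the first constant-factor approximation for the class.

**The constants are nearly optimal.** The coefficient of $\mathcal R$ cannot be lowered, and that of $\mathcal F$ cannot go below 1.763. The excess over 1 is the price of sharing a tensor between parallel branches. Without such sharing, the optimal inequality is $\mathrm{OPT}\le\mathcal F+\mathcal R$ (Section 4).

**Some structure is necessary.** On general DAGs the gap is linear. This is easy to show, and it settles the question of Fomin et al. whether $\mathrm{OPT}/\max(\mathcal F,\mathcal R)$ is bounded.

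## 2 Background and Model

**The root model.** We use the one-shot model of Fomin et al. The $n$ operations form a partial order $V$, with $u<v$ when $v$ depends, possibly indirectly, on $u$. An *ideal* is a down-closed set. We add a least symbol $\bot$, which belongs to every ideal, and a greatest symbol $\top$, which belongs to none.

A *root* (buffer) $\rho$ has an integer size $w_\rho\ge0$, a producer $p_\rho\in V\cup\{\bot\}$, and a nonempty set $C_\rho\subseteq V\cup\{\top\}$ of consumers, all above the producer. It is *external* if $p_\rho=\bot$ and *pinned* if $\top\in C_\rho$. It has a *last consumer* if $C_\rho$ has a greatest element.

The root is *live* at an ideal $X$ if $p_\rho\in X$ and $C_\rho\not\subseteq X$. Let $L(X)$ be the total size of the live roots. The liveness indicator $[p_\rho\in X]-[C_\rho\subseteq X]$ is submodular on ideals, and it is modular if the root has a last consumer.

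An operation $v$ is *ready* at $X$ if $v\notin X$ and $X+v$ is an ideal. Running it there costs $L(X)+c(v)$, where $c(v)\ge0$ is the size of its new roots plus its transient memory. The peak of a topological order is its largest cost, and $\mathrm{OPT}$ is the least peak.

**Traps and witnesses.** With $R$ and $T$ ranging over ideals, and minima taken over pairs with $v$ ready at $X$, the trap bounds are
$$\mathcal F=\max_{R\ne V}\ \min_{X\subseteq R,\ v\notin R}\big(L(X)+c(v)\big),\qquad
\mathcal R=\max_{T\ne\emptyset}\ \min_{T\setminus X=\{v\}}\big(L(X)+c(v)\big).$$
Fomin et al. prove that both are at most $\mathrm{OPT}$, and that both are at least the cheapest cost of running any fixed operation.

Write $\sigma_{<v}$ for the operations before $v$ in a topological order $\sigma$. A system of *forward witnesses* is an order $\sigma$ and, for each $v$, an ideal $X_v\subseteq\sigma_{<v}$ at which $v$ is ready. A system of *reverse witnesses* is an order $\tau$ and, for each $v$, an ideal $Z_v\supseteq\tau_{<v}$ at which $v$ is ready. The following lemma restates their saturation algorithm.

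**Lemma 1.** *$\mathcal F$ is the least value of $\max_v (L(X_v)+c(v))$ over systems of forward witnesses, and $\mathcal R$ is the least value of $\max_v (L(Z_v)+c(v))$ over systems of reverse witnesses. Optimal systems can be found with $O(n^2)$ minimum cuts.*

**Series–parallel orders.** An order is *series–parallel* if it is built from single operations by parallel composition (disjoint union) and series composition (one part placed entirely below the other). A binary decomposition tree can be found in polynomial time (Valdes et al., 1982). We identify a node $N$ of the tree with its set of operations. Every node is a *module*: an operation outside $N$ that is below one element of $N$ is below all of them, and likewise for above.

## 3 Building a Schedule from Two Lower Bounds

**Theorem 2.** *Let the dependency order be series–parallel.*

*(a) $\mathrm{OPT}\le2\mathcal F+\mathcal R$. An order within this bound can be computed from optimal witnesses with $O(n)$ maximum flows.*

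*(b) If every root has a last consumer, the same order has peak at most $\mathcal F+\mathcal R$.*

*(c) If the descendants of every operation form a chain (an in-forest) and every external root is pinned, then $\mathrm{OPT}=\mathcal R$.*

The guarantee holds operation by operation: the live memory before $v$ is at most $2L(X_v)+L(Z_v)$. Part (c) explains why Fomin et al. found $\mathcal R$ exact on all 160 of their random in-trees. They proved exactness for complete binary in-trees with unit weights.

The algorithm repeatedly chooses an ideal through which the schedule will pass, and it projects the witnesses to the two sides of that ideal. The difficulty is that projections can make witnesses more expensive, and the recursion can be $n$ levels deep. Three kinds of choice keep these losses from accumulating.

- **A valley.** If a suitable minimum cut gives an intermediate ideal, we use it. At most one of the two witnesses of an operation becomes more expensive, and the minimum memory of its subproblem rises by at least as much.
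- **A series node.** Every order passes between the two parts, so nothing is lost.
- **A parallel node with no valley.** A maximum flow divides each shared root between the two branches. We run the branch with the smaller total share first, and we reserve that share throughout.

Appendix B shows that none of these steps increases a potential that starts at no more than $2L(X_v)+L(Z_v)$ and ends at no less than the live memory before $v$.

## 4 How Loose Traps Can Be

Table 1 summarizes the worst cases.

*Table 1. Supremum of $\mathrm{OPT}/\max(\mathcal F,\mathcal R)$.*

| Restriction | Ratio |
|---|---|
| in-forest, external roots pinned | $1$ |
| series–parallel, every root has a last consumer | $2$ |
| series–parallel | between $2.76$ and $3$ |
| none | $\Theta(n)$ |

**Theorem 3.** *Let $\alpha^*=1.763\ldots$ solve $\alpha\ln\alpha=1$, and let $\alpha,\beta\ge0$.*

*(a) On series–parallel instances in which every root has one consumer, the supremum of $\mathrm{OPT}/\max(\mathcal F,\mathcal R)$ is 2. If $\mathrm{OPT}\le\alpha\mathcal F+\beta\mathcal R$ holds on all of them, then $\alpha,\beta\ge1$.*

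*(b) On all series–parallel instances the supremum is at least $1+\alpha^*$, and such an inequality requires $\alpha\ge\alpha^*$.*

In particular, neither bound alone is within a constant factor of $\mathrm{OPT}$. Results waiting for a join are almost invisible to $\mathcal F$, and inputs waiting after a fork are almost invisible to $\mathcal R$. Nesting the two patterns adds their costs. For (b), a shared input must be held while most branches build up intermediate results, and the forward witnesses pay for only one of the two (Appendix C).

**Proposition 4.** *On arbitrary DAGs the largest value of $\mathrm{OPT}/\max(\mathcal F,\mathcal R)$ is $\Theta(n)$. It is $\Omega(\log n)$ even when the undirected dependency graph is a tree.*

Some constant loss is also unavoidable for other efficient methods (Appendix D).

**Proposition 5.** *Under the Small Set Expansion conjecture, there is an $\eta>0$ such that approximating $\mathrm{OPT}$ within $1+\eta$ is NP-hard on series–parallel orders.*

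## 5 Related Work

**Exact algorithms.** Abdel-Wahab and Kameda (1978) minimize maximum cumulative cost under series–parallel precedence. Liu (1987) solves weighted trees, and Kayaaslan et al. (2018) and Bodlaender et al. (2020) solve series–parallel graphs with memory on edges. Optimal orders are therefore already computable in the settings of Theorem 2(b) and (c). What is new there is the relation to the trap bounds. With shared outputs, Jin et al. (2023) prove strong NP-hardness on pumpkin graphs, whose orders are series–parallel. They also give a $2^{O(d\log d)}\mathrm{poly}(n)$ algorithm for series–parallel graphs of out-degree $d$.

**Approximation.** On general DAGs, Anand (2026) approximates minimum storage and register sufficiency within $O(\log n)$. Austrin et al. (2011) rule out constant factors under the Small Set Expansion conjecture.

**Techniques.** Splitting a schedule at a minimum topological cut, by intersection and union, is used by Kayaaslan et al. and by Jin et al. Our flow network is a closure network (Picard, 1976), and augmenting in stages to keep terminal arcs saturated is classical (Megiddo, 1974). The incidence DAG behind Proposition 4 appears in Lengauer (1981). We have not found earlier versions of the two-witness potential or of the step that divides shared roots.

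## 6 Limitations

We do not determine the exact constant between 2.76 and 3. The results are worst-case statements about the one-shot model, and we ran no experiments. They are too coarse to close the gaps of 13% or less that Fomin et al. observe. Buffer reuse in a compiled program adds dependencies, which may destroy the series–parallel structure of the original network.

## 7 Conclusion

On series–parallel orders, a large optimal peak always has a short explanation: a single ideal that is expensive to leave or to complete accounts for at least a third of it. When no such ideal exists, the two searches for one contain enough information to build a good schedule.

## References

Abdel-Wahab, H. M. and Kameda, T. Scheduling to minimize maximum cumulative cost subject to series-parallel precedence constraints. *Operations Research*, 26(1), 1978.

Anand, A. Greedy region growing: Improved approximations for cutwidth, pathwidth, flow-expander decomposition, and more. arXiv:2610.17237, 2026.

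Austrin, P., Pitassi, T., and Wu, Y. Inapproximability of treewidth, one-shot pebbling, and related layout problems. arXiv:1109.4910, 2011.

Bodlaender, H. L., Jaffke, L., and Telle, J. A. Typical sequences revisited: Computing width parameters of graphs. In *STACS*, 2020.

Bollobás, B. The isoperimetric number of random regular graphs. *European Journal of Combinatorics*, 9(3), 1988.

Fomin, I., Koryabkin, I., and Sheludko, B. Peak-memory schedules you can trust: Exact realization, certified optimality, and the limits of recomputation for inference. arXiv:2610.23328, 2026.

Jin, C., Purohit, M., Svitkina, Z., Vee, E., and Wang, J. R. New tools for peak memory scheduling. arXiv:2312.13526, 2023.

Kayaaslan, E., Lambert, T., Marchal, L., and Uçar, B. Scheduling series-parallel task graphs to minimize peak memory. *Theoretical Computer Science*, 707, 2018.

Kinnersley, N. G. The vertex separation number of a graph equals its path-width. *Information Processing Letters*, 42(6), 1992.

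Lengauer, T. Black-white pebbles and graph separation. *Acta Informatica*, 16, 1981.

Liu, J. W. H. An application of generalized tree pebbling to sparse matrix factorization. *SIAM Journal on Algebraic and Discrete Methods*, 8(3), 1987.

Megiddo, N. Optimal flows in networks with multiple sources and sinks. *Mathematical Programming*, 7, 1974.

Picard, J.-C. Maximal closure of a graph and applications to combinatorial problems. *Management Science*, 22(11), 1976.

Valdes, J., Tarjan, R. E., and Lawler, E. L. The recognition of series parallel digraphs. *SIAM Journal on Computing*, 11(2), 1982.

## Appendix overview

Appendix A proves Lemma 1, Appendix B proves Theorem 2, Appendix C proves Theorem 3, and Appendix D proves the two propositions.

## A Witnesses

Start with $R=\emptyset$. By the definition of $\mathcal F$, some $v\notin R$ is ready at an ideal $X\subseteq R$ with cost at most $\mathcal F$. Append $v$ to $\sigma$, set $X_v=X$, and continue with $R+v$.

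For the reverse system, start with $T=V$. Some $v$ is ready at an ideal $X$ with $T\setminus X=\{v\}$ and cost at most $\mathcal R$. Place $v$ last among $T$, set $Z_v=X$, and continue with $T-v$. These are the saturation procedures of Fomin et al., which use $O(n^2)$ minimum cuts.

Conversely, take any systems of witnesses. If $v$ is the $\sigma$-first operation outside $R$, then $X_v\subseteq R$. If $v$ is the $\tau$-last operation of $T$, then $T\setminus Z_v=\{v\}$. So each inner minimum in the definitions of $\mathcal F$ and $\mathcal R$ is at most the cost of a witness. ∎

## B The construction

### B.1 Windows and the potential

Fix a decomposition tree of $V$ and optimal systems of witnesses, with orders $\sigma$ and $\tau$. In this appendix $L_0$ is the original live memory, and $[I,J]$ is the set of ideals between $I$ and $J$.

A *window* consists of:

- ideals $I\subsetneq J$, with $P=J\setminus I$;
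- a family of roots on $V$ whose live memory $L$ satisfies $L\ge L_0$ on $[I,J]$;
- for each $v\in P$, ideals $X_v,Z_v\in[I,J]$ at which $v$ is ready, with $X_v\cap P\subseteq\sigma_{<v}$ and $Z_v\supseteq\tau_{<v}\cap P$.

The input is a window with $I=\emptyset$ and $J=V$. *Cutting* at an ideal $Y$ strictly between $I$ and $J$ gives two windows. The lower child $[I,Y]$ intersects the witnesses of its operations with $Y$. The upper child $[Y,J]$ takes their unions with $Y$.

Fix $v\in P$. A root is *held* if it is live at every ideal of the window. It is *lateral* if its producer is an operation incomparable with $v$. Let $K(X)$ be the size of the live roots that are held or lateral, and put
$$f=L(X_v),\qquad r=L(Z_v),\qquad \mu=\min_{[I,J]}L,\qquad \nu=\min_{X\in[I,J],\ v\notin X}K(X).$$
The two potentials are
$$\Phi_v=2f+r-\mu-\nu,\qquad \Psi_v=f+r-\mu .$$

We write $\Delta$ for the change from a window to the child containing $v$. If the roots are unchanged, then $\Delta\mu\ge0$ and $\Delta\nu\ge0$, because the minima range over fewer ideals and held roots stay held.

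If $P=\{v\}$, then $X_v=Z_v=I$ and $\mu,\nu\le L(I)$, so
$$L_0(I)\le L(I)\le\min(\Phi_v,\Psi_v).\tag{1}$$

From now on $|P|\ge2$. Let $z$ be the $\sigma$-last and $y$ the $\tau$-first operation of $P$. Then $J-z$ and $I+y$ are ideals. No $X_v$ contains $z$, and $Z_v$ contains $y$ for every $v\ne y$.

### B.2 Valleys

**Lemma 6.** *Let $Y\ne I,J$ minimize $L$ on one of $[I,J]$, $[I,J-z]$ and $[I+y,J]$. Cutting at $Y$ increases no $\Phi_v$ and no $\Psi_v$. In the third case, also $\Delta r\le0$ for every $v$.*

*Proof.* We use the inequality
$$L(X\cup Y)+L(X\cap Y)\le L(X)+L(Y).\tag{2}$$

*First two cases.* Let $Y$ minimize $L$ on $[I,R]$, where $R$ is $J$ or $J-z$. Every $X\in[I,J]$ has $L(X\cap Y)\ge L(Y)$, so (2) gives $\Delta f,\Delta r\le0$ in the upper child.

In the lower child, $X_v\cup Y\subseteq R$, so (2) gives $\Delta f\le0$. It also gives $\Delta r\le L(Y)-\mu=\Delta\mu$.

*Third case.* Every $X\in[I,J]$ has $L(X\cup Y)\ge L(Y)$, so $\Delta f,\Delta r\le0$ in the lower child.

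In the upper child, $v\ne y$ and so $y\in Z_v\cap Y$. Hence (2) gives $\Delta r\le0$. It also gives $\Delta f\le L(Y)-\mu=\Delta\mu$. It remains to prove $\Delta f\le\Delta\nu$.

Let $S(X)$ be the size of the live lateral roots. We claim that
$$S(Z)\ge S(Y)\quad\text{for all }Z\in[Y,J]\text{ with }v\notin Z.\tag{3}$$
The operations incomparable with $v$ are partitioned into *blocks*. There is one block for each parallel node containing $v$, namely its child that does not contain $v$. By the module property, an operation outside a block $Q$ that is below an element of $Q$ is below all of $Q$. One that is above an element of $Q$ is above $v$.

Let $W$ be the union of $Y$ with the sets $Z\cap Q$, over all blocks $Q$ that meet $Y$. A predecessor of an element of $Z\cap Q$ either lies in $Z\cap Q$ or is below an element of $Y$. So $W$ is an ideal, $Y\subseteq W\subseteq Z$, and $L(W)\ge L(Y)$. A root that is live at $W$ but not at $Y$ is produced in $W\setminus Y$ and is therefore lateral. Hence $S(W)\ge S(Y)$.

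A lateral root that is live at $W$ is produced in a block $Q$ that meets $Y$, and it has a consumer outside $W$. This consumer lies in $Q$, where $W$ and $Z$ agree, or above $v$. In both cases it is outside $Z$. Hence $S(Z)\ge S(W)$, which proves (3).

A non-lateral root that is live at $X_v\cup Y$ is produced below $v$, so it is also live at $X_v$. Together with the submodularity of $S$, this gives
$$\Delta f\le S(X_v\cup Y)-S(X_v)\le S(Y)-S(X_v\cap Y).$$
Finally, $K=S+h$, where $h$ is the size of the held non-lateral roots. The old value of $\nu$ is at most $h+S(X_v\cap Y)$, and by (3) the new value is at least $h+S(Y)$. Thus $\Delta f\le\Delta\nu$. ∎

If any of the following conditions fails, the corresponding minimizer is a valid $Y$ for Lemma 6. We may therefore assume all three:
$$\mu=\min\{L(I),L(J)\},\qquad L\ge L(I)\text{ on }[I,J-z],\qquad L\ge L(J)\text{ on }[I+y,J].\tag{4}$$

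### B.3 Series nodes

Let $N$ be the lowest node of the decomposition tree that contains $P$. Its children divide $P$ into nonempty *branches* $P_1$ and $P_2$.

If $N$ is a series node with $P_1$ below $P_2$, cut at $Y=I\cup P_1$. Witnesses for $P_1$ are contained in $Y$, and witnesses for $P_2$ contain $Y$. No witness changes, so no potential increases.

### B.4 Dividing the shared roots

Now let $N$ be a parallel node. The ideals of the window are the sets $I\cup U_1\cup U_2$, where $U_k$ is an ideal of $P_k$. Ignore roots that are never live in the window, and let $\kappa$ be the size of the held roots.

Every other root is either produced in $P$ or is an *input*, meaning that it is live at $I$ and not at $J$. An input with consumers in both branches is *shared*. Each of the remaining roots is *private* to one branch, and its liveness depends only on that branch.

The producer of a shared root is below elements of both children of $N$. It therefore lies outside $N$ and below all of $N$. So **a shared root is not lateral to any $v\in P$.**

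Let $L_k(U_k)$ be the size of the live private roots of branch $k$. For a shared root $\rho$, let $d^k_\rho(U_k)$ be 1 if $U_k$ misses a consumer of $\rho$ in $P_k$, and 0 otherwise. With sums over shared roots,
$$L=\kappa+L_1+L_2+\sum_\rho w_\rho\max(d^1_\rho,d^2_\rho).$$

A *division* writes each shared size as $w_\rho=\theta^1_\rho+\theta^2_\rho$ with nonnegative integers. It defines
$$M_k=L_k+\sum_\rho\theta^k_\rho d^k_\rho,\qquad t_k=\sum_\rho\theta^k_\rho,\qquad a_k=M_k(\emptyset),\qquad b_k=M_k(P_k).$$
Then $L\ge\kappa+M_1+M_2$, with equality at $I$ and at $J$.

**Lemma 7.** *Under (4), four maximum-flow computations find a division with the following properties.*

*(i) $M_k\ge\min(a_k,b_k)$ for $k=1,2$, and $\mu=\kappa+\min(a_1,b_1)+\min(a_2,b_2)$.*

*(ii) $M_k(X_v\cap P_k)\ge a_k$ and $M_k(Z_v\cap P_k)\ge b_k$ for $k=1,2$ and every $v\in P\setminus P_k$.*

*Proof.* Call the window *falling* if $L(J)\le L(I)$ and *rising* otherwise. Number the branches so that $z\in P_2$ in the falling case and $y\in P_2$ in the rising case. In both cases (4) gives $L(I\cup U)\ge L(I)$ and $L(I\cup U\cup P_2)\ge L(J)$ for every ideal $U$ of $P_1$. Equivalently,
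$$L_1(U)\ge L_1(\emptyset),\qquad L_1(U)+\sum_\rho w_\rho d^1_\rho(U)\ge L_1(P_1).\tag{5}$$

Build a network with source $\bot$, sink $\top$, a node for each operation of $P$, and the following root nodes and arcs.

- An input $\rho$ has an arc $\bot\to\rho$ of capacity $w_\rho$.
- A root $\rho$ that is produced in $P$ and is not live at $J$ has an arc $p_\rho\to\rho$ of capacity $w_\rho$.
- Each of these root nodes has infinite arcs to its consumers in $P$.
- A root $\rho$ that is produced in $P$ and is live at $J$ gives an arc $p_\rho\to\top$ of capacity $w_\rho$.
- There is an infinite arc $u'\to u$ whenever $u<u'$ in $P$.

The source side of a finite cut meets $P$ in an ideal $U$. The cheapest cut with a given $U$ has capacity $L(I\cup U)-\kappa$.

Open the network in four stages. In each stage, augment the current integral flow to a maximum along shortest augmenting paths. Such paths never reduce the flow on an arc at $\bot$ or $\top$.

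1. Open $P_1$ and its private roots. By (5), the private inputs of branch 1 become saturated.
2. Open the shared roots, with their arcs into $P_1$. By (5), the arcs from $P_1$ to $\top$ become saturated.
3. Open everything. The flow value becomes $\mu-\kappa$.
4. Add an infinite *extra arc*: $z\to\top$ if the window is falling, and $\bot\to y$ if it is rising. By (4), the value becomes $\max\{L(I),L(J)\}-\kappa$.

Let $\theta^1_\rho$ be the final flow from $\rho$ into $P_1$, and let $\theta^2_\rho=w_\rho-\theta^1_\rho$. The flow in branch $k$ is feasible in the analogous network for $M_k$, with the extra arc included when $k=2$.

Branch 1 receives $L_1(\emptyset)+t_1=a_1$ units and delivers $b_1$ units. Hence $a_1=b_1$. Since a cut is at least a flow, $M_1\ge a_1$ everywhere. This proves the claims about $M_1$. It also gives $a_2-b_2=L(I)-L(J)$, and the formula for $\mu$ follows from (4).

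Branch 2 carries the remaining $\max(a_2,b_2)$ units. The extra arc carries at most $|a_2-b_2|$, because the other arcs at its terminal still carry the flow of stage 3. Hence $M_2(U)\ge\min(a_2,b_2)$ for every ideal $U$ of $P_2$. Moreover, $M_2(U)\ge\max(a_2,b_2)$ when the extra arc does not cross the cut.

Let $v\in P_1$. In a falling window $a_2\ge b_2$, and the extra arc does not cross the cut of $X_v$ because $z\notin X_v$. In a rising window $b_2>a_2$, and the extra arc does not cross the cut of $Z_v$ because $y\in Z_v$. In each case the other witness needs only the bound $\min(a_2,b_2)$. This proves (ii). ∎

### B.5 Parallel nodes

Take the division of Lemma 7 and let $\delta=\min(t_1,t_2)$. Let $e$ be a branch with $t_e=\delta$. Replace every shared root $\rho$ by two roots with the same producer, where the $k$-th has size $\theta^k_\rho$ and consumers $C_\rho\cap P_k$. Add a pinned external root of size $\delta$. On $[I,J]$ the new live memory is
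$$L'=\kappa+\delta+M_1+M_2 .$$
Now cut at $Y=I\cup P_e$.

**The children are windows.** Consider the difference $L-\kappa-M_1-M_2$. On $[I,Y]$ it equals $\sum_\rho\theta^e_\rho(1-d^e_\rho)$. On $[Y,J]$ it equals $\sum_\rho\theta^e_\rho d^{3-e}_\rho$. Both are at most $\delta$, so $L'\ge L\ge L_0$ on both children.

**The potential does not increase.** Fix $v$, and let $k$ be the branch that does not contain it. In the child containing $v$, branch $k$ is either untouched or complete. So $M_k$ has a constant value $\pi\in\{a_k,b_k\}$ there. The parts of the witnesses in $v$'s own branch do not change. Lemma 7 and the inequality $L\ge\kappa+M_1+M_2$ give
$$\Delta f\le\delta+\pi-a_k,\qquad \Delta r\le\delta+\pi-b_k,\qquad \Delta\mu=\delta+\pi-\min(a_k,b_k).$$

Let $U$ be an ideal of $v$'s branch with $v\notin U$. Let $K_0(U)$ be the size of the live lateral roots that are private to that branch. Shared roots are neither held nor lateral, so before the cut
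$$K(I\cup U)\le\kappa+L_k(\emptyset)+K_0(U)=\kappa+a_k-t_k+K_0(U).$$
In the child, the roots counted by $\kappa$, $\delta$ and $\pi$ are all held. The new $K$ at the ideal corresponding to $U$ is therefore at least $\kappa+\delta+\pi+K_0(U)$. Minimizing over $U$ and using $t_k\ge\delta$ gives
$$\Delta\nu\ge2\delta+\pi-a_k .$$
Combining the four estimates,
$$\Delta\Phi_v\le\pi-\max(a_k,b_k)\le0,\qquad \Delta\Psi_v\le\delta+\pi-\max(a_k,b_k)\le\delta.\tag{6}$$

### B.6 Proof of Theorem 2

(a) In each window with $|P|\ge2$, test (4) with three minimum cuts. If it fails, cut as in Lemma 6. Otherwise cut as in B.3 or B.5. After $n-1$ cuts every window contains one operation, and the windows form a topological order.

No $\Phi_v$ has increased. By (1), the true live memory before $v$ is at most $2L_0(X_v)+L_0(Z_v)$, where $X_v$ and $Z_v$ are the original witnesses. Adding $c(v)$ and applying Lemma 1 bounds the peak by $2\mathcal F+\mathcal R$.

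Each cut takes $O(1)$ maximum flows. Held roots do not appear in the networks, and only one part of a divided root varies in each child. So no network has more roots, or larger root sizes, than the input.

(b) A last consumer of a shared root would lie in $P$ and be comparable with elements of both branches, which is impossible. So no root is ever shared, and $\delta=0$ in (6). Hence no $\Psi_v$ increases, and (1) bounds the peak by $\mathcal F+\mathcal R$.

(c) Every root has a last consumer, so $L=L_0$ is modular. We cut without changing the roots, and we maintain that $I$ minimizes $L$ in every window with $|P|\ge2$. This holds initially because the external roots are pinned.

If $P$ has a greatest element $u$, cut at $J-u$. No witness changes, the lower child keeps the invariant, and the upper child has one operation.

Otherwise, let $P_1$ be the tree of the in-forest $P$ that contains $y$, and let $P_2=P\setminus P_1\ne\emptyset$. By modularity,
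$$L(I\cup P_1)=L(J)+L(I)-L(I\cup P_2)\le L(J).$$
So some $Y\ne J$ minimizes $L$ on $[I+y,J]$. Cutting there keeps the invariant in both children, and $\Delta r\le0$ by Lemma 6.

At the end, the live memory before $v$ equals $r$, which never increased. Thus $\mathrm{OPT}\le\mathcal R$, and the reverse inequality always holds. ∎

## C Gap instances

### C.1 Substitution

All instances in this appendix have no external roots, no pinned roots and no transient memory. A *skeleton* is a series–parallel instance with marked operations, called *slots*, that neither produce nor consume roots. Replacing each slot $v$ by a series–parallel instance $H_v$ gives a series–parallel instance $H$.

**Lemma 8.** *$\mathcal F(H)$ is at most the forward bound of the skeleton with $c(v)=\mathcal F(H_v)$ at each slot, and likewise for $\mathcal R$. $\mathrm{OPT}(H)$ is at least the optimum of the skeleton with $c(v)=\mathrm{OPT}(H_v)$ at each slot.*

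*Proof.* Take optimal witnesses for the skeleton and for every $H_v$. In the skeleton's order, replace each slot by the order of its part. Give $u\in H_v$ the union of its own witness and the expanded witness of $v$. Untouched and complete parts hold no memory, so Lemma 1 gives the two upper bounds.

For the lower bound, take any order of $H$. In each $H_v$, select an operation at which the induced order peaks. The selected operations and the non-slot operations form an order of the skeleton, in which the same skeleton roots are live at each of these events. ∎

We use two default witnesses. The strict ancestors of $v$ are a forward witness for every $\sigma$. The operations that are neither $v$ nor above it are a reverse witness for every $\tau$.

Let $C$ be the largest total root size of a skeleton in use. Then non-slot events cost at most $C$. For $f,r\ge0$, say that $H$ has *profile* $(f,r,o)$ if $\mathcal F\le f+C$, $\mathcal R\le r+C$ and $\mathrm{OPT}\ge o$. A single operation without roots has profile $(0,0,0)$.

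### C.2 Proof of Theorem 3(a)

The *gather* skeleton has $m$ parallel chains $u_j<x_j$, followed by a join. Each $x_j$ is a slot, and each $u_j$ produces a unit root that the join consumes.

The *scatter* skeleton has a fork that produces $m$ unit roots, followed by $m$ parallel chains $x_j<q_j$. Each $x_j$ is a slot, and $q_j$ consumes the $j$-th root.

In both skeletons $L\le m$. In every order, the last slot of a gather and the first slot of a scatter run with live memory $m$. The default forward witness of a gather slot has live memory 1, and so does the default reverse witness of a scatter slot.

By Lemma 8, filling all slots of a gather with one instance adds $(1,m,m)$ to its profile. A scatter adds $(m,1,m)$. Nesting $t$ gathers, $t$ scatters, or $t$ of each gives the profiles
$$t\,(1,m,m),\qquad t\,(m,1,m),\qquad t\,(m+1,m+1,2m).$$
Let $t\to\infty$ and then $m\to\infty$. The first family forces $\beta\ge1$, the second forces $\alpha\ge1$, and the third shows that the supremum is at least 2. Theorem 2(b) shows that it is at most 2. ∎

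### C.3 Proof of Theorem 3(b)

Let $g$ be large and $m=g^2$. In the *gate* skeleton, a fork produces one root of size $mg$ and is followed by $m$ parallel chains of the form
$$u<x_{g+1}<q_{g+1}<x_g<q_g<\dots<x_1<q_1 .$$
The operation $x_\ell$ is a slot of *level* $\ell$. Each $u$ consumes the fork's root. It produces a root of size $m-g$ for $q_{g+1}$ and a unit root for each of $q_1,\dots,q_g$. So a chain holds $m$ bytes at level $g+1$, and $\ell$ bytes at level $\ell\le g$.

For the forward order, take every chain through $q_{g+1}$, and then advance all chains one level at a time. Use the default witness at level $g+1$ and the actual prefix at lower levels. A slot of level $\ell$ then has a forward witness with live memory at most $m\ell$. Its default reverse witness holds only the roots of its own chain, which total at most $g\ell$.

**Lemma 9.** *Let $1<\gamma<\alpha^*$. If $g$ is large enough, every order of the gate skeleton runs some slot, of some level $\ell$, with live memory at least $\gamma m\ell$.*

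*Proof.* Suppose an order does not. The fork's root is released when the last $u$ runs. Call a chain *early* if it runs a slot before this release.

All other chains hold $m$ bytes each when the first of them runs its slot of level $g+1$. So there are fewer than $\gamma(g+1)<2g+2$ of them, and there are $m'\ge m-2g-2$ early chains.

In each early chain, select the last slot that runs before the release. Let $\ell_1,\dots,\ell_{m'}$ be the levels of these slots, in order of execution. When the $j$-th one runs, the fork's root is live, and the chain of the $i$-th one holds at least $\ell_i-1$ bytes for each $i<j$. Hence
$$B_j:=mg+\sum_{i<j}(\ell_i-1)<\gamma m\ell_j .$$
Since $B_{j+1}=B_j+\ell_j-1$, it follows that
$$B_{j+1}-\gamma m>\Big(1+\frac1{\gamma m}\Big)(B_j-\gamma m).$$
We have $B_1=mg$ and $B_{m'}<\gamma m(g+1)$, so
$$\Big(1-\frac\gamma g\Big)\Big(1+\frac1{\gamma m}\Big)^{m-2g-3}<\gamma .$$
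As $g\to\infty$ the left side tends to $e^{1/\gamma}$. This exceeds $\gamma$ because $\gamma\ln\gamma<1$, a contradiction for large $g$. ∎

For $0\le t\le g$, let $H_t$ be a single operation without roots. For $t>g$, let $H_t$ be the gate skeleton with $H_{t-\ell}$ in every slot of level $\ell$. By induction with Lemmas 8 and 9, $H_t$ has profile
$$\big(mt,\ gt,\ \gamma m(t-g)\big).$$
Letting $t\to\infty$, a valid inequality must satisfy $\gamma m\le\alpha m+\beta g$. Letting $g\to\infty$ and then $\gamma\to\alpha^*$ gives $\alpha\ge\alpha^*$.

Finally, nest $H_t$ inside $t$ gathers with $m$ chains each. The profile becomes
$$\big((m+1)t,\ (m+g)t,\ \gamma m(t-g)+mt\big).$$
The same limits show that the supremum of the ratio is at least $1+\alpha^*$. ∎

## D General DAGs and hardness

### D.1 Proof of Proposition 4

For the upper bound, note that every root is counted in the cheapest event of some operation. A non-external root is counted at its producer. An external root is counted at any of its consumers, and at every operation if it is pinned. So any event costs at most the sum of the $n$ cheapest event costs, and $\mathrm{OPT}\le n\min(\mathcal F,\mathcal R)$.

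For the lower bound, let $\Gamma$ be a connected graph of maximum degree three. Create an operation for each vertex, producing a unit root. Create an operation for each edge, consuming the roots of its two endpoints. The default witnesses of Appendix C.1 give $\mathcal F\le2$ and $\mathcal R\le4$.

In any order, the root of an executed vertex stays live while a neighbour is unexecuted. So $\mathrm{OPT}$ is at least the vertex separation number of $\Gamma$, which equals its pathwidth (Kinnersley, 1992).

There are cubic graphs in which every bisection cuts $\Omega(n)$ edges (Bollobás, 1988), and these give $\mathrm{OPT}=\Omega(n)$. Complete binary trees have pathwidth $\Omega(\log n)$, and for them the dependency graph is a subdivided tree. ∎

### D.2 Proof of Proposition 5

Given a graph with edge set $E$, create one operation per vertex, with no dependencies. This order is series–parallel. Each edge is an external root of size 2 consumed by its two endpoints. Each vertex $u$ produces a pinned root of size $\deg u$.

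Writing $\partial X$ for the set of edges leaving $X$, we have
$$L(X)=2|E|+|\partial X|,\qquad c(u)=\deg u\le|\partial X|+|\partial(X+u)|\quad\text{for }u\notin X .$$
Hence, with $\mathrm{cw}$ the cutwidth of the graph,
$$2|E|+\mathrm{cw}\le\mathrm{OPT}\le2|E|+3\,\mathrm{cw}.$$
Under the Small Set Expansion conjecture, for every small $\varepsilon>0$ it is NP-hard to distinguish $\mathrm{cw}\le O(\varepsilon)|E|$ from $\mathrm{cw}\ge\Omega(\sqrt\varepsilon)|E|$ (Austrin et al., 2011, Theorem 4.1). A sufficiently small fixed $\varepsilon$ gives a constant-factor gap in $\mathrm{OPT}$. ∎
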